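\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\hf}{\widehat f}
\newcommand{\hg}{\widehat g}
\newcommand{\hl}{\widehat\ell}

\title{A Short Proof of the $T^{2/3}$ Regret Rate\\ for H\"older Means in Repeated Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BCC26} recently determined the regret of repeated bilateral trade when a trade is scored by a H\"older mean of order $\lambda\in(0,1]$ of the two traders' gains. For independent valuations with densities bounded by $L$, the rate is $\widetilde\Theta(T^{2/3})$. We give a short, self-contained proof of both sides of this result. For the upper bound, a rough estimate of the two distributions makes the objective affine in the unknowns, up to a product of two errors. We then run exponential weights, moving each selected price by a random offset whose mean length is at most one grid step. This one algorithm has regret at most $21\,T^{2/3}(L\log(eT))^{1/3}$ for every $\lambda\in[0,1]$. It needs no zooming, no truncation and no case distinction at $\lambda=1/2$, and its constant does not depend on $\lambda$. For the lower bound, we recover $T^{2/3}/12800$ from an instance with two intervals per trader, which can be checked by hand.
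\end{abstract}

\section{Introduction}

In repeated bilateral trade, a learner offers a price $P_t\in[0,1]$ to a new seller and a new buyer at each round $t$. Their valuations $S_t$ and $B_t$ are hidden, and the learner only sees whether each of them accepts. When both do, they gain $P_t-S_t$ and $B_t-P_t$. \citet{BCC26} score such a trade by applying to the two gains the H\"older mean
\[
M_\lambda(x,y):=\Big(\frac{x^\lambda+y^\lambda}{2}\Big)^{1/\lambda}\quad(0<\lambda\le1),
\qquad M_0(x,y):=\sqrt{xy}.
\]
The order $\lambda=1$ measures efficiency alone, and smaller orders give more credit to even splits. Their main result is that, for independent valuations with bounded densities, the minimax regret over $T$ rounds is $\widetilde\Theta(T^{2/3})$. Most of their proof concerns the upper bound for $\lambda<1/2$.

\subsection{Contributions}

We reprove this result from first principles. The only outside facts we use are Hoeffding's inequality and textbook properties of the Kullback--Leibler divergence.

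Theorem~\ref{thm:upper} gives an algorithm with regret at most $21\,T^{2/3}(L\log(eT))^{1/3}$, for all $\lambda\in[0,1]$, all density bounds $L\ge1$ and all $T\ge1$. This is smaller than both upper bounds of \citet{BCC26}. For $0<\lambda<1/2$, their Theorem~2.2 has the same dependence on $T$, with a constant of order $L^{8/3}\lambda^{-16/3}$. For $1/2\le\lambda<1$, their Theorem~2.3 gives $2^8(1+L)T^{2/3}\log(eT)$. The simplification comes from changing the algorithm: we obtain their guarantees, but we do not analyze their two algorithms.

Theorem~\ref{thm:lower} gives the lower bound $T^{2/3}/12800$ for all $\lambda\in[0,1]$, $L\ge16$ and $T\ge27$. It contains their Theorem~2.5, which assumes $L\ge20$ and $T\ge32$. Their axiomatic characterization and their impossibility result without densities are separate statements, which we do not revisit.

\subsection{Techniques and challenges}

On a grid of $K\approx T^{1/3}$ prices, the expected reward of a price is close to a bilinear form in the seller's and the buyer's acceptance probabilities. The probabilities $j$ steps away from that price carry a weight $w_j$, of order $j^{\lambda-1}K^{-\lambda}$ for fixed $\lambda>0$ and $j\ge1$. There are two obstacles. The form multiplies unknowns at two different prices, whereas a round probes only one. Also, for $\lambda<1/2$, the weights are too concentrated for uniform exploration to give a small enough variance. \citet{BCC26} handle both obstacles together, through a truncated double sum whose fluctuations they control over the layers of a zooming algorithm. We handle them one at a time.

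The first is removed by the identity
\[
fg=f\hg+\hf g-\hf\hg+(f-\hf)(g-\hg).
\]
Estimates $\hf,\hg$ of accuracy $T^{-1/6}$ make the last term of order $T^{-1/3}$, and they cost only $\widetilde O(T^{2/3})$ rounds on the whole grid. The other terms are affine in $(f,g)$, so one round gives an unbiased estimate of them.

For the second, we move the price selected by exponential weights by $j$ steps, left or right, with probability $w_j^2/2$ each. The squared weights then cancel in the second moment of the importance-weighted estimates, which is $O(K)$ as in a $K$-armed bandit. The move is cheap because concavity of $M_\lambda$ gives $jw_j\le1$, so that its mean length is at most
\[
\sum_j jw_j^2\le\sum_jw_j=1.
\]
This inequality replaces all the estimates on the singular kernel.

For the lower bound, we compare two perturbed instances at a maximizer of the unperturbed one and at its mirror image. We never need to locate the optimal prices.

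\subsection{Model and objectives}

Let $\mathcal D_L$ be the set of laws of pairs $(S,B)$ of independent $[0,1]$-valued variables whose densities are at most $L$. The pairs $(S_t,B_t)$ are i.i.d.\ with an unknown law $\nu\in\mathcal D_L$. A strategy $\alpha$ selects $P_t$ from past observations and private randomness, and then receives
\[
Y_t:=\I\{S_t\le P_t\},\qquad Z_t:=\I\{P_t\le B_t\}.
\]
Fix $\lambda\in[0,1]$. Let $\phi(x,y):=M_\lambda(x,y)$ if $x,y\ge0$, and $\phi(x,y):=0$ otherwise. This function is symmetric, nondecreasing in each variable, and $[0,1]$-valued on $(-\infty,1]^2$. The expected reward and the regret are
\[
G(p):=\E[\phi(p-S,B-p)],\qquad
R_\lambda^\nu(\alpha,T):=\E\sum_{t=1}^T\Big(\sup_{[0,1]}G-G(P_t)\Big).
\]
We write $[K]:=\{1,\dots,K\}$, $\one$ for the all-ones vector of $\mathbb R^K$, and $\mathbf e_a$ for its $a$-th basis vector.

\subsection{Related work}

The closest work is \citet{BCC26}, whose proof is the only earlier one we know of for $0<\lambda<1$. The order $\lambda=1$ was treated by \citet{CCCFL24}, the minimum of the two gains by \citet{BCCC24}, and all orders $\lambda\le0$ by \citet{BCK26}.

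We keep several ideas from these papers. A scouting phase followed by a bandit phase is the design of \citet{CCCFL24}. Our bilinear form is a discrete version of the integral representations in \citet[Lemma~2]{BCK26} and \citet[Lemma~2.1]{BCC26}. Sampling more densely near promising prices is the principle behind the zooming algorithm of \citet{BCC26}. Their Lemma~C.4 also expands a product of acceptance probabilities, though around their values at the posted price, and it keeps the second-order term. From their Appendix~F we take the plan of the lower bound: mirror-image marginals, a shift of seller mass visible only at bad prices, and a comparison of reflected prices.

The learning tools are also known. Exponential weights with importance weighting is Exp3 \citep{ACFS02}. \citet{CCK25} run it on an integral of an estimated demand curve, with uniform exploration. A remainder that is a product of two errors is the mechanism of doubly robust estimation \citep{RRZ94,DLL11}. Passing the exponential-weights distribution through a kernel before playing appears in \citet{BEL16} and \citet{KLSZ19}. Our second-moment computation resembles those for side observations \citep{MS11,KNV16}. What we add is the linearization of the H\"older objective, together with a kernel built from its squared increments.

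\section{Main regret results under bounded densities}

\subsection{Representation lemma}

Fix an integer $K\ge2$. For $0\le j,k\le K$, define
\[
c_{jk}:=\phi\big(\tfrac jK,\tfrac kK\big)-\phi\big(\tfrac{j-1}K,\tfrac kK\big)
-\phi\big(\tfrac jK,\tfrac{k-1}K\big)+\phi\big(\tfrac{j-1}K,\tfrac{k-1}K\big),
\qquad w_j:=\sum_{k=0}^Kc_{jk}.
\]
For $i,a\in[K]$ and $u,v\in\mathbb R^K$, let
\[
f_a:=\Prob(S\le a/K),\qquad g_a:=\Prob(B\ge a/K),\qquad
Q_i(u,v):=\sum_{j=0}^{i-1}\sum_{k=0}^{K-i}c_{jk}\,u_{i-j}\,v_{i+k}.
\]

\begin{lemma}[Discrete representation; proved in Appendix~\ref{app:rep}]\label{lem:rep}
Let $\lambda\in[0,1]$ and $\nu\in\mathcal D_L$.
\begin{enumerate}
\item[(i)] We have $c_{jk}=c_{kj}\ge0$, $\sum_{j=0}^Kw_j=1$, and $0<jw_j\le1$ for $j\ge1$.
\item[(ii)] The function $G$ is $L$-Lipschitz, and $0\le G(i/K)-Q_i(f,g)\le2L/K$ for all $i\in[K]$.
\end{enumerate}
\end{lemma}

\subsection{Upper bound for $0\le\lambda\le1$}\label{sec:upper}

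\subsubsection{Preliminaries}

Set
\[
\Delta:=\Big(\frac{L\log(eT)}T\Big)^{1/3},\qquad
K:=\Big\lceil\frac L\Delta\Big\rceil,\qquad
n:=\Big\lceil\frac{\log(eT)}\Delta\Big\rceil,\qquad
\eta:=\frac\Delta{2K}.
\]
Our target is a regret of $21T\Delta$. If $\Delta\ge1/4$, every strategy meets it, and the algorithm posts arbitrary prices. We therefore assume $\Delta<1/4$. Each ceiling is then at most twice its argument, so
\begin{equation}\label{eq:budget}
Kn\le\frac{4L\log(eT)}{\Delta^2}=4T\Delta<T,\qquad 4\le K\le T.
\end{equation}
The random move from index $i\in[K]$ to index $a\in[K]$ has probability
\[
\kappa(i,a):=\tfrac12w_{|i-a|}^2\quad(a\ne i),\qquad
\kappa(i,i):=1-\sum_{a\ne i}\kappa(i,a).
\]
Lemma~\ref{lem:move} checks that these numbers are positive.

\subsubsection{The algorithm}

\begin{algo}[Scouting, then perturbed exponential weights]\label{alg}
The inputs are $T$, $\lambda$ and $L$.
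\begin{enumerate}
\item For each $a\in[K]$, post $a/K$ for $n$ rounds. Let $\hf_a$ and $\hg_a$ be the averages of the seller's and of the buyer's bits. For $i\in[K]$, set
\[
r_i:=1-Q_i(\one,\one)+Q_i(\one-\hf,\one-\hg).
\]
\item At each round $t=Kn+1,\dots,T$, form the probability vectors on $[K]$
\[
\pi_t(i)\propto\exp\Big(-\eta\sum_{s=Kn+1}^{t-1}\hl_s(i)\Big),\qquad
\mu_t(a):=\sum_{i=1}^K\pi_t(i)\kappa(i,a).
\]
Draw $A_t\sim\mu_t$, post $P_t=A_t/K$, and set, for every $i\in[K]$,
\begin{equation}\label{eq:est}
\hl_t(i):=r_i+\frac{(1-Y_t)\,Q_i(\mathbf e_{A_t},\hg)+(1-Z_t)\,Q_i(\hf,\mathbf e_{A_t})}{\mu_t(A_t)}.
\end{equation}
\end{enumerate}
\end{algo}

The quantity estimated by \eqref{eq:est} is
\begin{equation}\label{eq:loss}
\begin{aligned}
\ell(i)&:=r_i+Q_i(\one-f,\hg)+Q_i(\hf,\one-g)\\
&\phantom{:}=1-Q_i(f,g)+Q_i(f-\hf,g-\hg).
\end{aligned}
\end{equation}
Indeed, by bilinearity, both lines equal $1-Q_i(f,\hg)-Q_i(\hf,g)+Q_i(\hf,\hg)$. The first line is written in terms of refusals so that the estimates are nonnegative. The second shows that $\ell(i)$ is the loss $1-Q_i(f,g)$ up to a product of two scouting errors.

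\subsubsection{Regret upper bound}

\begin{theorem}[Upper bound; proved in Appendix~\ref{app:upper}]\label{thm:upper}
Let $\lambda\in[0,1]$, $L\ge1$ and $T\ge1$, and let $\alpha$ be Algorithm~\ref{alg}. For every $\nu\in\mathcal D_L$,
\[
R_\lambda^\nu(\alpha,T)\le21\,T^{2/3}\big(L\log(eT)\big)^{1/3}.
\]
\end{theorem}

\begin{remark}[Unknown density bound]
The true density bound enters the proof only through the term $4LT/K$ in \eqref{eq:total}. If the algorithm is tuned as though $L=1$, its regret on $\mathcal D_L$ is therefore at most $(17+4L)T^{2/3}(\log(eT))^{1/3}$.
\end{remark}

\subsection{Lower bound for $0\le\lambda\le1$}

The exponent $2/3$ cannot be improved for any order in this range.

\begin{theorem}[Lower bound; proved in Appendix~\ref{app:lower}]\label{thm:lower}
Let $\lambda\in[0,1]$, $L\ge16$ and $T\ge27$. Every strategy $\alpha$, randomized or not, satisfies
\[
R_\lambda^\nu(\alpha,T)\ge\frac{T^{2/3}}{12800}
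\]
for some $\nu\in\mathcal D_L$.
\end{theorem}

\section{Conclusions}

Under bounded densities, one algorithm attains the rate $\widetilde\Theta(T^{2/3})$ for all orders $\lambda\in[0,1]$, with a constant independent of $\lambda$. The threshold $\lambda=1/2$ disappears once exploration follows the squared increments of the objective, because concavity alone bounds the cost of that exploration. The factor $(\log T)^{1/3}$ between the two bounds remains.

\section*{AI Disclosure}

This paper, including its proofs, was written by an AI system (Claude).

\appendix

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

Both the upper and the lower bound use the following property of $\phi$.

\begin{lemma}[Increments]\label{lem:inc}
For $h>0$, the function $d_h(x,y):=\phi(x,y)-\phi(x-h,y)$ is nonnegative, nondecreasing in $y\in\mathbb R$, and nonincreasing in $x\in[h,\infty)$.
\end{lemma}

\begin{proof}
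For $x,y>0$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:der}
\partial_xM_\lambda(x,y)=\tfrac12\big(M_\lambda(x,y)/x\big)^{1-\lambda}=\tfrac12M_\lambda(1,y/x)^{1-\lambda}.
\end{equation}
This is positive, nondecreasing in $y$ and nonincreasing in $x$. Integrating in $x$, and using the continuity of $M_\lambda$ on $[0,\infty)^2$, proves the claims on $\{x\ge h,\ y\ge0\}$. The other cases follow because $d_h=0$ for $y<0$ and $d_h=\phi$ for $x<h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
(i) The symmetry of $c$ follows from that of $\phi$. We have
\[
c_{jk}=d_{1/K}\big(\tfrac jK,\tfrac kK\big)-d_{1/K}\big(\tfrac jK,\tfrac{k-1}K\big),
\qquad w_j=d_{1/K}\big(\tfrac jK,1\big).
\]
Lemma~\ref{lem:inc} and \eqref{eq:der} give $c_{jk}\ge0$ and $w_1\ge\dots\ge w_K>0$. The sum of the $w_j$ telescopes to $\phi(1,1)=1$, so $jw_j\le w_1+\dots+w_j\le1$.

(ii) Let $X\le1$ be a random variable with density at most $L$. For $y\le1$ and $h>0$,
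\[
0\le\E[d_h(X,y)]\le L\int_{-\infty}^1d_h(x,y)\dd x=L\int_{1-h}^1\phi(x,y)\dd x\le Lh.
\]
By independence and the symmetry of $\phi$, we may apply this to $p-S$ given $B$, and then to $B-p$ given $S$. Hence
\begin{equation}\label{eq:shift}
\E[\phi(p-S-h,\,B-p-h')]\ge G(p)-L(h+h')\qquad(p\in[0,1],\ h,h'\ge0).
\end{equation}
Moving the price by $h$ in either direction raises one argument of $\phi$ and lowers the other by $h$. By monotonicity and \eqref{eq:shift}, this lowers $G$ by at most $Lh$. So $G$ is $L$-Lipschitz.

Now let $p=i/K$, and write $\lfloor x\rfloor_K:=\lfloor Kx\rfloor/K$. Telescoping in $j$ and $k$ gives
\[
\phi\big(\lfloor p-S\rfloor_K,\lfloor B-p\rfloor_K\big)
=\sum_{j,k=0}^Kc_{jk}\,\I\big\{S\le\tfrac{i-j}K\big\}\,\I\big\{B\ge\tfrac{i+k}K\big\}.
\]
The terms with $j\ge i$ or $k>K-i$ vanish almost surely. By independence, the right side thus has expectation $Q_i(f,g)$. Rounding lowers each argument by at most $1/K$. By monotonicity and \eqref{eq:shift}, the left side has expectation between $G(p)-2L/K$ and $G(p)$.
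\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We first show that the random move is short, and then that it keeps the second moment of the estimates small. The usual analysis of exponential weights then gives the theorem.

\begin{lemma}[The random move]\label{lem:move}
For all $i,a\in[K]$, we have $\kappa(i,a)>0$ and $\kappa(i,a)\ge\frac12w_{|i-a|}^2$. Moreover, $\sum_a\kappa(i,a)|i-a|\le1$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:rep}(i), which also gives $0<w_j<1$ for $j\ge1$. The first two claims are clear for $a\ne i$. At most two indices lie at any given distance from $i$, so
\[
\kappa(i,i)\ge1-\sum_{j\ge1}w_j^2>1-\sum_{j\ge1}w_j=w_0\ge\tfrac12w_0^2
\]
and
\[
\sum_a\kappa(i,a)|i-a|\le\sum_{j\ge1}jw_j^2\le\sum_{j\ge1}w_j\le1.\qedhere
\]
\end{proof}

For $t>Kn$, let $\E_t$ denote expectation given the prices and bits of all rounds before $t$. These determine $\hf$, $\hg$, $\ell$, $\pi_t$ and $\mu_t$.

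\begin{lemma}[The estimates]\label{lem:est}
For $t>Kn$ and $i\in[K]$, we have $\hl_t(i)\ge0$ and $\E_t[\hl_t(i)]=\ell(i)$. Moreover,
\[
\E_t\Big[\sum_i\pi_t(i)\hl_t(i)^2\Big]\le17K.
\]
\end{lemma}

\begin{proof}
Each index $a$ is drawn with probability $\mu_t(a)>0$, and the two bits then have means $f_a$ and $g_a$. Hence
\[
\E_t[\hl_t(i)]=r_i+\sum_a\big[(1-f_a)Q_i(\mathbf e_a,\hg)+(1-g_a)Q_i(\hf,\mathbf e_a)\big]=\ell(i).
\]
Since $0\le Q_i(\one-\hf,\one-\hg)\le Q_i(\one,\one)\le1$, we have $r_i\in[0,1]$. The numbers $Q_i(\mathbf e_a,\hg)$ and $Q_i(\hf,\mathbf e_a)$ involve only row $|i-a|$ and only column $|i-a|$ of $c$, respectively, so both lie in $[0,w_{|i-a|}]$. Thus
\[
0\le\hl_t(i)\le1+\frac{2w_{|i-A_t|}}{\mu_t(A_t)}.
\]
Lemma~\ref{lem:move} gives $\sum_i\pi_t(i)w_{|i-a|}^2\le2\mu_t(a)$. Using $(1+x)^2\le2+2x^2$, we conclude that
\[
\E_t\Big[\sum_i\pi_t(i)\hl_t(i)^2\Big]
\le2+8\sum_{a=1}^K\frac{\sum_i\pi_t(i)w_{|i-a|}^2}{\mu_t(a)}\le2+16K\le17K.\qedhere
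\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Scouting error.} Let $\xi:=\max\{\|f-\hf\|_\infty,\|g-\hg\|_\infty\}\le1$. By Hoeffding's inequality, an average of $n$ i.i.d.\ bits deviates from its mean by more than $\sqrt\Delta$ with probability at most $2e^{-2n\Delta}\le2(eT)^{-2}$. There are $2K\le2T$ averages, so
\begin{equation}\label{eq:xi}
\E[\xi^2]\le\Delta+4T(eT)^{-2}\le\Delta+1/T\le2\Delta.
\end{equation}
By Lemma~\ref{lem:rep}(i), the last term in \eqref{eq:loss} satisfies $|Q_i(f-\hf,g-\hg)|\le\xi^2$ for all $i$.

\emph{Regret of one round.} Let $i^\star$ maximize $G(i/K)$ over $[K]$. Lemma~\ref{lem:rep}(ii) and \eqref{eq:loss} give, for every $i\in[K]$,
\[
\sup G-G(i/K)\le\frac LK+G(i^\star/K)-G(i/K)\le\ell(i)-\ell(i^\star)+2\xi^2+\frac{3L}K.
\]
As $G$ is $L$-Lipschitz, Lemma~\ref{lem:move} gives $\sum_a\kappa(i,a)G(a/K)\ge G(i/K)-L/K$. Averaging over $i\sim\pi_t$, we get for $t>Kn$
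\begin{equation}\label{eq:round}
\sup G-\E_t[G(P_t)]\le\langle\pi_t,\ell\rangle-\ell(i^\star)+2\xi^2+\frac{4L}K.
\end{equation}

\emph{Exponential weights.} Let $W_t:=\sum_i\exp\big(-\eta\sum_{s=Kn+1}^{t-1}\hl_s(i)\big)$. The inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log z\le z-1$ give
\[
\log\frac{W_{t+1}}{W_t}\le-\eta\langle\pi_t,\hl_t\rangle+\frac{\eta^2}2\sum_i\pi_t(i)\hl_t(i)^2.
\]
Sum over $Kn<t\le T$, and use $W_{Kn+1}=K$ and $\log W_{T+1}\ge-\eta\sum_t\hl_t(i^\star)$. Taking expectations with Lemma~\ref{lem:est} yields
\begin{equation}\label{eq:hedge}
\E\sum_{t=Kn+1}^T\big(\langle\pi_t,\ell\rangle-\ell(i^\star)\big)\le\frac{\log K}\eta+\frac{17}2\eta KT.
\end{equation}

\emph{Total regret.} Each scouting round costs at most $1$. By \eqref{eq:round} and \eqref{eq:hedge},
\begin{equation}\label{eq:total}
R_\lambda^\nu(\alpha,T)\le Kn+2T\,\E[\xi^2]+\frac{4LT}K+\frac{\log K}\eta+\frac{17}2\eta KT.
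\end{equation}
The first three terms are each at most $4T\Delta$, by \eqref{eq:budget}, \eqref{eq:xi} and $K\ge L/\Delta$. The fourth is $2K\log K/\Delta\le4L\log(eT)/\Delta^2=4T\Delta$. The last equals $17T\Delta/4$. The sum is less than $21T\Delta=21\,T^{2/3}(L\log(eT))^{1/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The two-interval construction}

Let $h:=1/20$. For $|\eps|\le1/2$, let $\nu^\eps\in\mathcal D_{16}$ be the product law with seller density
\[
\rho^\eps:=\I_{[0,4h]}+16\,\I_{[1/2,\,1/2+h]}+\eps\big(\I_{[0,h]}-\I_{(h,2h]}\big)
\]
and buyer density $b\mapsto\rho^0(1-b)$. With probability $4/5$ the buyer is \emph{low}, that is, uniform on $[9/20,1/2]$. Otherwise the buyer is \emph{high}, that is, uniform on $[4/5,1]$. In particular $\E[B]=14/25$. The expected reward under $\nu^\eps$ is
\[
G^\eps=G^0+\eps D,\qquad D(p):=\int_0^h\E[d_h(p-s,B-p)]\dd s.
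\]
Under $\nu^0$, the pairs $(S,B)$ and $(1-B,1-S)$ have the same law, so $G^0(p)=G^0(1-p)$. Since $G^0$ is continuous, it has a maximizer $q\le1/2$.

\subsection{The reward inequalities}

\begin{lemma}[Reward margins]\label{lem:margins}
For every $\lambda\in[0,1]$,
\[
G^0(q)-G^0(p)\ge\frac3{1000}\quad\text{for all }p\le2h,
\qquad\text{and}\qquad D(q)-D(1-q)\ge\frac1{8000}.
\]
\end{lemma}

\begin{proof}
We use $\min(x,y)\le M_\lambda(x,y)\le(x+y)/2$. At the price $3/10$, a low buyer who trades gains at least $3/20$, and a high one at least $1/2$. Hence
\[
G^0(q)\ge G^0\big(\tfrac3{10}\big)\ge\int_{1/10}^{3/10}\Big(\tfrac45\min\big(x,\tfrac3{20}\big)+\tfrac15x\Big)\dd x=\frac{23+8}{1000}=\frac{31}{1000}.
\]
For $p\le2h$, we have $G^0(p)\le\Prob(S\le2h)\,\E[B]/2=28/1000$. This proves the first claim and shows that $q>2h$.

For $s\in[0,h]$, we now have $h\le q-s\le1-q-s$. By Lemma~\ref{lem:inc}, high buyers therefore contribute at least as much to $D(q)$ as to $D(1-q)$. Low buyers contribute nothing to $D(1-q)$. Setting $\psi(s):=\E[\phi(q-s,B-q)\,\I\{B\le1/2\}]$, we obtain
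\[
D(q)-D(1-q)\ge\int_0^h\big(\psi(s)-\psi(s+h)\big)\dd s.
\]
For $0<x,y\le1/2$, formula \eqref{eq:der} gives $\partial_x\log M_\lambda=(2M_\lambda)^{-\lambda}(2x)^{\lambda-1}\ge1$. Both gains in $\psi$ are at most $1/2$, so $\psi(s+h)\le e^{-h}\psi(s)\le\frac{20}{21}\psi(s)$ for $s\in[0,h]$.

At the price $q$, a trade with a high buyer has probability at most $1/25$ and reward at most $1/2$. The rest of $G^0(q)$ is $\int_0^{4h}\psi$, which is thus at least $\frac{31}{1000}-\frac1{50}=\frac{11}{1000}$. As $\psi$ is nonincreasing,
\[
D(q)-D(1-q)\ge\frac1{21}\int_0^h\psi\ge\frac1{84}\int_0^{4h}\psi\ge\frac{11}{84000}>\frac1{8000}.\qedhere
\]
\end{proof}

\subsection{From the margins to the regret}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps:=\frac32T^{-1/3}\le\frac12$. Write $\Prob^0,\Prob^\pm$ for the laws of $(P_t,Y_t,Z_t)_{t\le T}$ under $\nu^0,\nu^{\pm\eps}$, and $R^0,R^\pm$ for the corresponding regrets. We may assume $R^0<T^{2/3}/12800$, since otherwise $\nu^0$ proves the theorem. By Lemma~\ref{lem:margins}, the number $N$ of rounds with $P_t\le2h$ satisfies
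\[
\E^0[N]\le\tfrac{1000}3R^0\le T^{2/3}/32.
\]

The buyer's bit is independent of the seller's bit given the price, and its law does not depend on the instance. The law of the seller's bit depends on the instance only at prices $p\in(0,2h)$. There its mean is $p$ under $\nu^0$ and $v=p\pm\eps\tau$ under $\nu^{\pm\eps}$, where $\tau:=\min(p,2h-p)\le1/20$. Since $\tau/2\le v\le1/10$,
\[
\KL\big(\Ber(p)\,\|\,\Ber(v)\big)\le\frac{(p-v)^2}{v(1-v)}\le\frac{20}9\eps^2\tau\le\frac{\eps^2}9.
\]
The chain rule gives $\KL(\Prob^0\|\Prob^\pm)\le\E^0[N]\,\eps^2/9\le1/128$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$, both $\Prob^+$ and $\Prob^-$ are within $1/16$ of $\Prob^0$ in total variation. The measure $\min(\Prob^+,\Prob^-)$ therefore has mass at least $7/8$.

On the other hand, no price is good for both perturbed instances. Since $q$ and $1-q$ both maximize $G^0$, Lemma~\ref{lem:margins} gives, for every $p$,
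\begin{align*}
\big(\sup G^\eps-G^\eps(p)\big)+\big(\sup G^{-\eps}-G^{-\eps}(p)\big)
&\ge G^\eps(q)+G^{-\eps}(1-q)-2G^0(p)\\
&\ge\eps\big(D(q)-D(1-q)\big)\ge\frac\eps{8000}.
\end{align*}
Both gaps on the left are nonnegative. Take $p=P_t$, integrate against $\min(\Prob^+,\Prob^-)$ and sum over $t$. This gives
\[
R^++R^-\ge\frac78\cdot\frac{T\eps}{8000}=\frac{21}{128000}T^{2/3}>\frac2{12800}T^{2/3},
\]
so one of $\nu^\eps$ and $\nu^{-\eps}$ proves the theorem.
\end{proof}

\end{document}
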